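# Similarity U under Arbitrary Confounding: A Covariate-Adjusted Test of Association from Random Mating Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The generalized similarity U test (GSU) can detect any kind of association between a set of genetic variants and a complex phenotype. Existing covariate adjustments for such tests are heuristic or require smooth or accurately modelled covariate effects. Without some assumption, no valid adjusted test has power above its level.

**Results:** We show that random mating given the covariates is a sufficient assumption, even for unphased genotypes with arbitrary linkage disequilibrium. We construct an adjusted GSU that controls type I error at every sample size, whatever the covariate effects, and is consistent against every alternative in the model. It rests on a multilocus Wahlund inequality whose constant does not depend on the number of variants. Under linkage equilibrium its detection threshold is optimal up to a constant. We also determine the cost of this robustness for all valid tests. A weak effect of size $\delta$ needs order $\delta^{-4}$ subjects if it is additive over the two haplotypes, and $\delta^{-2}$ otherwise. Correlations $r_m$ at independent variants need order $1/\sum r_m^4$ subjects in the worst case. The hardest association of strength $\varepsilon$ among $M$ variants needs order $2^M/\varepsilon^4$.

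## 1 Introduction

Sequencing studies test sets of single nucleotide variants (SNVs) against phenotypes that may be vectors, images or graphs. Wei and Lu (2018) proposed GSU for this purpose. Like the criterion of Gretton et al. (2005), it correlates two similarity matrices, and with Laplacian similarities it is consistent against every form of dependence. In applications the test must be adjusted for covariates such as ancestry. Wei and Lu project both matrices away from the covariates. They describe this step as heuristic, note that an accurate adjustment needs further assumptions, and leave the problem open.

Later work explains the difficulty. With continuous covariates, a test valid under every conditionally independent law has no power above its level (Shah and Peters, 2020; Kim et al., 2022). Valid tests have therefore assumed one of the following:

- smooth dependence on the covariates (Neykov et al., 2021; Boeken et al., 2026; Chen et al., 2026);
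- sufficiently accurate regressions (Shah and Peters, 2020; Bergen et al., 2026);
- a known, or nearly known, conditional law of the predictor (Candès et al., 2018; Berrett et al., 2020), which in genetics can be obtained by genotyping parents (Bates et al., 2020).

For kernel tests, He et al. (2025) give a finite-sample guarantee when the conditional mean embeddings are known, and show how errors in them inflate type I error.

Genotypes have additional structure, since each is the sum of two haplotypes. At one locus, hidden stratification produces an excess of homozygotes (Wahlund, 1928). Departures from Hardy–Weinberg proportions have been used to detect association (Nielsen et al., 1998) and to check models of population structure (Hao and Storey, 2019). Song et al. (2015) test association through a fitted model of this kind. If both haplotypes were observed they would be repeated measurements, whose value for distribution-free inference is known (Lee et al., 2023). For an SNV-set, however, only their sum is usually observed. Correlation between the two haplotypes, which signals stratification, is then mixed with linkage disequilibrium within a haplotype, which does not.

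In this paper, we show that unphased genotypes still carry enough information to bound their own confounding. To our knowledge, this gives the first SNV-set test for unrelated subjects that is valid in finite samples and consistent against all alternatives, with no restriction on the covariate effects. Section 2 constructs the test and studies its level and power. Section 3 determines the sample size that any valid test requires. Section 4 discusses limitations, and the proofs are in the Appendix.

## 2 Adjusted Similarity U

### 2.1 General Setting and Rationale

Each subject has covariates $X\in\mathbb R^d$, a genotype $G\in\{0,1,2\}^M$, and a phenotype $Y$ in a complete separable metric space. For a distribution $p$ on haplotypes $\{0,1\}^M$, let $p*p$ be the law of $G=A+A'$, where $A$ and $A'$ are independent with law $p$.

The *random mating model* $\mathcal M$ consists of all laws of $(X,G,Y)$ such that
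$$G\mid X=x\ \sim\ p_x*p_x$$
for some measurable map $x\mapsto p_x$. Nothing else is assumed about allele frequencies, linkage disequilibrium or the phenotype. The null hypothesis $\mathcal M_0\subset\mathcal M$ is $G\perp\!\!\!\perp Y\mid X$. Subjects are i.i.d. unless stated otherwise.

For a symmetric function $\kappa$ and signed measures $\nu,\nu'$, write $\kappa(\nu,\nu')=\iint\kappa\,d\nu\,d\nu'$, identifying a point with its point mass. For a positive definite similarity $f$, write $\|\nu\|_f^2=f(\nu,\nu)$. The similarity is *strongly positive definite* if $\|\nu\|_f>0$ for every finite $\nu\ne0$. The Laplacian genetic similarity is
$$f(g,g')=\exp\Big(-\sum_m w_m|g_m-g_m'|\Big),\qquad w_m>0,\quad b=\sum_m w_m.\tag{1}$$
Wei and Lu normalize the weights so that $b=1$.

Throughout, $0<\alpha<\beta<1$ are the level and the desired power. The letter $C$ denotes positive constants that depend only on $\alpha$ and $\beta$.

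### 2.2 A Motivating Model

Projection can fail even when both regressions are exactly linear. Let $X$ be uniform on $[0,1]$. Given $X$, let $G$ and $Y$ be independent $\mathrm{Bin}(2,X)$ variables. This law lies in $\mathcal M_0$.

Use the Laplacian similarity, with feature map $\phi$, for both variables. Then $E(\phi(G)\mid X)$ is an affine function of $X$ plus $X^2v$, where $v=\phi(0)-2\phi(1)+\phi(2)\neq0$. The residual of $X^2$ on $(1,X)$ has variance $1/180$. Hence the GSU projected on the complement of $(1,X)$ converges to $\|v\|^4/180^2>0$. Deleting the diagonals, as Wei and Lu do, changes it by only $O(n^{-1/2})$.

Both projected matrices have trace and Frobenius norm $O(n)$. The weighted chi-square reference law for $n$ times the statistic therefore has bounded mean and variance, and the type I error tends to one.

Our remedy is to estimate an upper bound on the error of the adjustment. At one locus, put
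$$c(g,g')=\binom g2+\binom{g'}2-\frac{gg'}2 .$$
This is $1$ for opposite homozygotes, $-1/2$ for two heterozygotes, and $0$ otherwise. It is the contrast behind the kinship estimator of Manichaikul et al. (2010), and it satisfies
$$c\big(\mathrm{Bin}(2,\pi),\mathrm{Bin}(2,\pi')\big)=(\pi-\pi')^2.\tag{2}$$
So one genotype gives an unbiased estimate of the squared error in its own fitted allele frequency. We need an analogue that covers interactions of all orders in an SNV-set.

### 2.3 A Multilocus Wahlund Inequality

**Definition 1**: *A symmetric function $\kappa$ of two genotypes is a correction for the similarity $f$ if, for all haplotype distributions $p$ and $q$,*
$$\kappa(p*p,p*p)=0\qquad\text{and}\qquad\|p*p-q*q\|_f^2\le\kappa(p*p,q*q).$$

For weights $\lambda_m>0$, let $k_m(g,g')=1+\lambda_m1\{g_m=g'_m\neq1\}$. The product $k=\prod_mk_m$ measures shared homozygosity. It is strongly positive definite, because each factor is a nonsingular positive definite $3\times3$ matrix. Define
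$$\kappa_\lambda(g,g')=8\sum_{m=1}^M\lambda_m\,c(g_m,g'_m)\prod_{l<m}k_l(g,g')\prod_{l>m}(1+2\lambda_l).\tag{3}$$

**Theorem 2**:

*(i) The function $\kappa_\lambda$ is a correction for $k$, and $|\kappa_\lambda|\le8\{\prod_m(1+2\lambda_m)-\prod_m(1+\lambda_m)\}$.*

*(ii) The function $\kappa=e^b\kappa_{4w}$ is a correction for the Laplacian similarity (1). It satisfies $|\kappa|\le8e^{9b}$ for every $M$.*

*(iii) Exponential dependence on $b$ is necessary. If all $w_m=2$, every correction for (1) has $\max|\kappa|\ge e^{b/10}/2$.*

The proof is given in Appendix A. It uses the fact that phase is known wherever a subject is homozygous, which is also the starting point of the phasing method of Clark (1990). Formula (3) can be evaluated in $O(M)$ operations.

### 2.4 Finite-Sample Test

Let $f(g,g')=\langle\phi(g),\phi(g')\rangle$ satisfy $0\le f\le1$, and let $\kappa$ be a correction with $|\kappa|\le D$. Choose any *working model* $x\mapsto q_x$ for the haplotype distribution, either fixed or fitted on separate subjects. It need not be correct. Put $\hat m(x)=\int\phi\,d(q_x*q_x)$ and center the genetic similarity by
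$$\hat K_{i,j}=\langle\phi(G_i)-\hat m(X_i),\ \phi(G_j)-\hat m(X_j)\rangle .$$

Let $S$ be a positive semidefinite $n\times n$ matrix with $S_{i,i}\le1$, computed in any way from the covariates and phenotypes. Define
$$\hat U=\frac1{n^2}\sum_{i,j}\hat K_{i,j}S_{i,j},\qquad W_i=\kappa(G_i,\ q_{X_i}*q_{X_i}).$$
Let $\bar W$ and $s_W^2$ be the sample mean and unbiased sample variance of the $W_i$. With $\ell=\log(4/\alpha)$, put
$$W^+=\max\Big\{0,\ \bar W+s_W\sqrt{\frac{2\ell}n}+\frac{14D\ell}{3(n-1)}\Big\}.$$
The adjusted GSU rejects when
$$\sqrt{\hat U}>\sqrt{W^+}+\frac{1+\sqrt\ell}{\sqrt n}.\tag{4}$$

**Theorem 3**: *Condition on all covariates and phenotypes, on the working model, and possibly on further unobserved variables. Suppose that the genotypes are then independent, with $G_i\sim p_i*p_i$ for arbitrary $p_1,\dots,p_n$. For every $n\ge2$, test (4) rejects with probability at most $\alpha$. In particular, it has level $\alpha$ on $\mathcal M_0$.*

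The proof is given in Appendix B. The theorem covers unmeasured stratification and sampling on the phenotype. It also allows phenotype similarities built from ranks or from weights learned on case-control status, both of which Wei and Lu use.

### 2.5 Power

Take $S_{i,j}=h((X_i,Y_i),(X_j,Y_j))$, where $h$ is a continuous positive definite similarity bounded by one, with feature map $\psi$. With $m(X)=E(\phi(G)\mid X)$, the adjusted population parameter is
$$\mu_U=\big\|E\{(\phi(G)-m(X))\otimes\psi(X,Y)\}\big\|^2 .$$
Parameters of this form appear in Zhang et al. (2011) and Pogodin et al. (2023). Without covariates it is the $\mu_U$ of Wei and Lu.

Given the working model, let $\Delta=E(W_1)\geq 0$ and $\sigma^2=\mathrm{Var}(W_1)\le D^2$. For random-mating laws $\nu$ and $\nu'$ we have $\kappa(\nu,\nu')=-\frac12\kappa(\nu-\nu',\nu-\nu')$. Thus $\Delta$ is quadratic in the error of the working model:
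$$\Delta\le2D\,E\{\mathrm{TV}(p_X*p_X,\ q_X*q_X)^2\}.\tag{5}$$

**Theorem 4**:

*(i) For every law in $\mathcal M$, test (4) has power at least $\beta$ whenever*
$$\mu_U\ge C\Big(\Delta+\frac\sigma{\sqrt n}+\frac{1+D}n\Big).$$

*(ii) Suppose $f$ and $h$ are strongly positive definite. There is a single rule for fitting the working model on half of the subjects under which the power tends to one against every law in $\mathcal M\setminus\mathcal M_0$.*

The proof is given in Appendix B. A poor working model can cost power, but by Theorem 3 it cannot cost validity. For the Laplacian similarity with fixed $b$, no constant depends on $M$.

## 3 Sample Size for Sequencing Association

### 3.1 Settings

For an alternative $Q$, let $n^*(Q)$ be the smallest sample size at which some test of level $\alpha$ on $\mathcal M_0$ has power at least $\beta$ against $Q$. The test may be tailored to $Q$, so lower bounds on $n^*$ apply to every valid method.

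Call $Q\in\mathcal M$ *simple* if $Y$ takes two values $\pm1$ with equal probability, and $X$ is atomless and independent of $(G,Y)$. A simple alternative contains no confounding, but a valid test must still rule confounding out.

### 3.2 Additive and Non-additive Effects

Call a function $t$ of the genotype *haplotype-additive* if $t(G)=E\{u(A)+u(A')\mid G\}$ for some function $u$. The function $u$ may contain arbitrary interactions within a haplotype.

**Theorem 5**: *Fix a haplotype distribution $p$ with full support and a function $t\ne0$ with mean zero under $p*p$. Let $Q_\delta$ be the simple alternative with $G\sim p*p$ and $E(Y\mid G)=\delta\,t(G)$. As $\delta\downarrow0$,*
$$n^*(Q_\delta)\asymp\begin{cases}\delta^{-4},&\text{if $t$ is haplotype-additive,}\\ \delta^{-2},&\text{otherwise.}\end{cases}$$
*The implied constants depend on $p,t,\alpha,\beta$.*

The proof is given in Appendix D. Dominance effects, for example, can be detected at the usual parametric rate under arbitrary confounding.

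### 3.3 Many Small Effects

Suppose the variants are in linkage equilibrium, meaning that $p$ is a product distribution. Let $\gamma_m\in(0,1)$ be the allele frequencies and put $v_m=\gamma_m(1-\gamma_m)$.

**Theorem 6**: *Let $0<\sum_mr_m^2/v_m\le1/36$. Among the simple alternatives with haplotype distribution $p$ and $\mathrm{Corr}(G_m,Y)=r_m$ for all $m$,*
$$\frac1{C\sum_mr_m^4}\ \le\ \sup_Qn^*(Q)\ \le\ \frac C{\sum_mr_m^4}.$$

For sufficiently small effects, phased data would need only order $1/(\sum r_m^2)^2$ subjects. With $M$ equal effects, the loss of phase therefore costs a factor of at least order $M$. Theorem 6 also shows that the adjusted GSU is optimal.

**Corollary 7**: *Let $f$ and $\kappa$ be as in Theorem 2(ii), let $h$ be strongly positive definite, and fix an atomless law of $X$. Put $\sigma_0^2=\sum_mw_m^2v_m^2$ and let $n\ge\max(2,\sigma_0^{-2})$. Among the simple alternatives with haplotype distribution $p$:*

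*(i) test (4) with working model $p$ has power at least $\beta$ whenever $\mu_U\ge C_1\sigma_0/\sqrt n$;*

*(ii) there is one with $\mu_U\ge c_1\sigma_0/\sqrt n$ against which no level $\alpha$ test attains power $\beta$.*

*The positive constants $c_1,C_1$ depend only on $\alpha,\beta,b,h$ and the law of $X$.*

Both results are proved in Appendix E. The constants are uniform in the number of variants and in the allele frequencies, so rare variants are included.

### 3.4 Arbitrary Association

Measure the strength of association by
$$\varepsilon(Q)=E\,\mathrm{TV}\big(Q_{GY\mid X},\ Q_{G\mid X}\otimes Q_{Y\mid X}\big).$$

**Theorem 8**: *Every $Q\in\mathcal M\setminus\mathcal M_0$ satisfies $n^*(Q)\le C\,2^M/\varepsilon(Q)^4$. Conversely, for every $M$ and $0<\varepsilon\le1/16$, there is a simple $Q$ with $\varepsilon(Q)\ge\varepsilon$ and $n^*(Q)\ge2^M/(C\varepsilon^4)$.*

The proof is given in Appendix F. In the hardest case, the phenotype depends on the parity of the number of heterozygous sites.

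This shows that Theorem 2 depends on the form of the Laplacian similarity. Average (1) with the indicator that two genotypes have the same parity. The result is bounded and strongly positive definite, and its $\mu_U$ stays bounded away from zero on the hardest alternative with $\varepsilon=1/16$. By Theorems 4 and 8, any correction for it has $D$ at least of order $2^{M/2}$.

## 4 Discussion

Wei and Lu expected accurate covariate adjustment to require assumptions on both distributions and functional forms. One assumption on the genotype distribution is enough, and none is needed on the functional forms or the phenotype.

That assumption matters. Theorem 3 allows any mixture of randomly mating populations. It does not cover related subjects or an excess of heterozygotes, which can arise from genotyping error or from parents of different ancestry. The power results also require that the observed covariates account for the population structure.

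The protection is expensive for additive effects. Where covariate effects can be modelled reliably, model-based tests will need far fewer subjects. Section 3 shows that this cost is shared by every test valid on $\mathcal M_0$.

We have not optimized the constants or evaluated the test numerically. For the Laplacian similarity with $b=1$, the bound on $D$ is about $6.5\times10^4$. The similarity $k/\prod_m(1+\lambda_m)$ with $\sum\lambda_m=1$ is also consistent against every alternative and has $D<14$, so it is a more natural candidate for applications. Finally, the upper bounds in Theorems 5, 6 and 8 use tests tailored to the alternative. We do not know whether one test attains the bound of Theorem 8 for all simple alternatives at once.

## Appendix

### Appendix A: Proof of Theorem 2

**(i)** For a set $J$ of loci and $a\in\{0,1\}^J$, let $p_J(a)$ be the marginal frequency of $a$, and put $\lambda_J=\prod_{l\in J}\lambda_l$. Write $[m]=\{1,\dots,m\}$. Expanding the product gives
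$$\prod_{l\le m}k_l(g,g')=\sum_{J\subset[m]}\lambda_J\sum_a1\{g_J=2a\}\,1\{g'_J=2a\}.$$
Under $p*p$, the event $G_J=2a$ has probability $p_J(a)^2$. Define
$$V_m=\sum_{J\subset[m]}\lambda_J\sum_a\{p_J(a)^2-q_J(a)^2\}^2 .$$
Then $V_0=0$ and $V_M=\|p*p-q*q\|_k^2$.

Fix $J\subset[m-1]$ and $a$, and put $s=p_J(a)^2$ and $t=q_J(a)^2$. Let $\pi$ and $\pi'$ be the conditional frequencies of allele 1 at locus $m$, given $A_J=a$, under $p$ and $q$. Choose them arbitrarily in $[0,1]$ when undefined.

Given $G_J=2a$, both haplotypes equal $a$ on $J$ and remain independent, so $G_m\sim\mathrm{Bin}(2,\pi)$. For independent $G\sim p*p$ and $G'\sim q*q$, (2) therefore gives
$$I_m:=E\Big\{c(G_m,G'_m)\prod_{l<m}k_l(G,G')\Big\}=\sum_{J\subset[m-1]}\lambda_J\sum_a st\,(\pi-\pi')^2 .$$
In particular, $I_m=0$ when $p=q$.

Let $u(\pi)=(\pi^2,(1-\pi)^2)$. This curve has Euclidean norm at most one and is 2-Lipschitz on $[0,1]$. The two extensions of $a$ to $J\cup\{m\}$ contribute $\lambda_m\lambda_J|s\,u(\pi)-t\,u(\pi')|^2$ to $V_m-V_{m-1}$. If $s\ge t$, then
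$$|s\,u(\pi)-t\,u(\pi')|^2=\big|(s-t)u(\pi)+t\{u(\pi)-u(\pi')\}\big|^2\le2(s-t)^2+8st(\pi-\pi')^2 .$$
The same bound holds for $s<t$ by symmetry. Summing over $J$ and $a$,
$$V_m\le(1+2\lambda_m)V_{m-1}+8\lambda_mI_m .$$
Iteration yields $V_M\le\kappa_\lambda(p*p,q*q)$. The bound on $|\kappa_\lambda|$ follows from $|c|\le1$ and $k_l\le1+\lambda_l$, since the resulting sum telescopes.

**(ii)** Fix a locus and put $\rho=e^{-w_m}$ and $\lambda_m=4w_m$. Regard $k_m$ and $f_m=(\rho^{|g-g'|})$ as $3\times3$ matrices. With $y=(1+\rho,1,1+\rho)^T$ and $z=(1,0,-1)^T$, comparison of entries shows that
$$\rho^{-1}k_m-f_m=\frac{1-\rho}\rho\,yy^T+(1-\rho)zz^T+\Big\{\frac{4w_m}\rho-(1-\rho)(3+\rho)\Big\}\mathrm{diag}(1,0,1).$$
The last coefficient is nonnegative because $1-\rho\le w_m$. Hence $0\preceq f_m\preceq e^{w_m}k_m$. Taking tensor products gives $f\preceq e^bk$, and (i) applies.

**(iii)** Let $\omega(a)=\prod_m(2a_m-1)$ and $p_t=2^{-M}(1+t\omega)$ for $|t|\le1$. Put
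$$\omega_1(g)=\prod_m(g_m-1),\qquad\omega_2(g)=(-1)^{\#\{m:\,g_m=1\}}.$$
Under $p_0$ we have $E\{\omega(A)\mid G\}=\omega_1(G)$ and $\omega(A)\omega(A')=\omega_2(G)$. With $\nu_0=p_0*p_0$ and $\nu_j=\omega_j\nu_0$, this gives
$$p_t*p_t=\nu_0+2t\nu_1+t^2\nu_2.\tag{6}$$

For any correction, $\kappa(p_s*p_s,p_t*p_t)$ is a symmetric polynomial of degree at most two in each of $s,t$, and it vanishes for $s=t$. It therefore equals $B(s-t)^2$ for a constant $B$. The measure $|\nu_1|$ has mass $2^{-M}$, so comparing coefficients of $st$ gives
$$B=-2\kappa(\nu_1,\nu_1)\le2\cdot4^{-M}\max|\kappa|.$$
Now apply Definition 1 with $s=0$ and average over $t=\pm1$. With $\rho=e^{-2}$,
$$B\ge\|\nu_2\|_f^2=\{(6-8\rho+2\rho^2)/16\}^M.$$
Since $(6-8\rho+2\rho^2)/4>1.23>e^{1/5}$ and $b=2M$, the claim follows. ∎

### Appendix B: Proofs of Theorems 3 and 4

We use the empirical Bernstein inequality of Maurer and Pontil (2009, Theorem 11). Let $\xi_1,\dots,\xi_n$ be independent, not necessarily identically distributed, with values in $[-B,B]$ and sample variance $s_\xi^2$. With probability at least $1-\alpha/2$,
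$$E\bar\xi\le\bar\xi+s_\xi\sqrt{\frac{2\ell}n}+\frac{14B\ell}{3(n-1)}.\tag{7}$$

**Theorem 3.** Work conditionally, as in the statement. Write $S_{i,j}=\langle\psi_i,\psi_j\rangle$ with $\|\psi_i\|\le1$, and let $m_i=E\phi(G_i)$. Then
$$\sqrt{\hat U}=\Big\|\frac1n\sum_i\{\phi(G_i)-\hat m(X_i)\}\otimes\psi_i\Big\|\le T+\Big\{\frac1n\sum_i\|m_i-\hat m(X_i)\|^2\Big\}^{1/2},$$
where $T=\|n^{-1}\sum_i\{\phi(G_i)-m_i\}\otimes\psi_i\|$.

By Definition 1, the last term is at most $(E\bar W)^{1/2}$. By (7), this exceeds $\sqrt{W^+}$ with probability at most $\alpha/2$.

Independence gives $ET\le n^{-1/2}$. Changing one genotype changes $T$ by at most $\sqrt2/n$, because $0\le f\le1$. The bounded differences inequality gives
$$P\{T>(1+\sqrt\ell)/\sqrt n\}\le e^{-\ell}=\alpha/4.$$
A union bound completes the proof. ∎

**Theorem 4.** (i) The summands $\{\phi(G_i)-\hat m(X_i)\}\otimes\psi(X_i,Y_i)$ are i.i.d. with squared norm at most 2. By Definition 1, their mean has norm at least $\sqrt{\mu_U}-\sqrt\Delta$. Let $T'$ be the distance between their average and their mean, so that $ET'\le\sqrt{2/n}$. If the test does not reject, then
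$$\sqrt{\mu_U}\le\sqrt\Delta+T'+\sqrt{W^+}+(1+\sqrt\ell)/\sqrt n .$$
Since $EW^+\le\Delta+C(\sigma/\sqrt n+D/n)$, the right side has mean at most $C\{\Delta+\sigma/\sqrt n+(1+D)/n\}^{1/2}$. Markov's inequality proves (i).

(ii) By Stone (1977), nearest-neighbor regression of a bounded response on $X\in\mathbb R^d$ is $L^2$-consistent for every joint law. Apply it to the genotype indicators in the training half, obtaining an estimate $\hat\nu_x$ of $p_x*p_x$. Choose $q_x$ from a finite $1/n$-net of haplotype distributions to minimize $\mathrm{TV}(q_x*q_x,\hat\nu_x)$. The triangle inequality and (5) give $\Delta\to0$ in probability. By (i), applied with $\beta$ arbitrarily close to one, the power tends to one whenever $\mu_U>0$.

Suppose $\mu_U=0$. The vectors $\phi(g)$ are linearly independent, so for each $g$ the signed measure
$$E\big[\{1(G=g)-P(G=g\mid X)\}\,1\{(X,Y)\in\cdot\,\}\big]$$
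has $h$-norm zero. It therefore vanishes, which means that $G\perp\!\!\!\perp Y\mid X$. ∎

### Appendix C: Two Bounds on Sample Size

**Lemma 9**: *Suppose $|\xi(X,G,Y)|\le B$ and $E\xi\le0$ throughout $\mathcal M_0$. If $E_Q\xi\ge\mu>0$, then $n^*(Q)\le C\{\mathrm{Var}_Q(\xi)/\mu^2+B/\mu\}$.*

*Proof.* Apply (7) to $-\xi$, and reject when the resulting lower confidence bound for $E\xi$ is positive. This test has level $\alpha$. Under $Q$, the mean absolute distance between the bound and $E_Q\xi$ is at most $C[\{\mathrm{Var}_Q(\xi)/n\}^{1/2}+B/n]$. Markov's inequality finishes the proof. ∎

The next lemma adapts the hiding argument of Shah and Peters (2020) and Kim et al. (2022).

**Lemma 10**: *Under $R$, let $X$ be atomless and independent of $(Z,G,Y)$, where $Z$ is an unobserved variable with finitely many values. Suppose that, given $Z$, the variables $G$ and $Y$ are independent and $G\sim p_Z*p_Z$. Then, for every $Q$,*
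$$n^*(Q)\ge\frac{2(\beta-\alpha)^2}{\chi^2(R\,\|\,Q)},$$
*where the divergence is between the laws of $(X,G,Y)$.*

*Proof.* Split the covariate space into $N$ cells of equal probability. Assign an independent copy of $Z$ to each cell, and generate $(G,Y)$ from the value assigned to the cell of $X$. Every assignment defines a law in $\mathcal M_0$.

Averaged over assignments, the sample has the same conditional law as under $R$ whenever its covariates lie in distinct cells. This fails with probability at most $\binom n2/N$. Letting $N\to\infty$, a level $\alpha$ test rejects under $R$ with probability at most $\alpha$. By Pinsker's inequality, its power at $Q$ is at most $\alpha+\{n\chi^2(R\,\|\,Q)/2\}^{1/2}$. ∎

### Appendix D: Proof of Theorem 5

Suppose $t$ is haplotype-additive. Then $Eu(A)=0$. In Lemma 10, take $Z=Y$ to be a fair sign and $p_y=p(1+y\delta u)$. Relative to $Q_0$, the law $R$ has density
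$$1+y\delta\,t(g)+\delta^2E\{u(A)u(A')\mid G=g\}.$$
Thus $\chi^2(R\,\|\,Q_\delta)=O(\delta^4)$, which gives the lower bound. The upper bound follows from Theorem 8, because $\varepsilon(Q_\delta)=\delta E|t(G)|/2$.

Now suppose $t$ is not haplotype-additive. Lemma 10 with $R=Q_0$ gives a lower bound of order $\delta^{-2}$. For the upper bound, consider the real polynomials
$$P(z)=\sum_ap(a)z^a,\qquad T(z)=E\{t(G)z^G\},\qquad\text{where }z^a=\prod_mz_m^{a_m}.$$
In each variable, $P$ has degree exactly one and $T$ has degree at most two. If $P$ divided $T$, the quotient could be written as $2\sum_au(a)p(a)z^a$ for some $u$. Then $T(z)=E[\{u(A)+u(A')\}z^G]$, and $t$ would be haplotype-additive. So $P$ does not divide $T$.

The irreducible factors of $P$ involve disjoint sets of variables, so none is repeated. Hence one of them does not divide $T$. Write it as $P_0+P_1z_m$, with $P_0$ and $P_1\ne0$ free of $z_m$. By Gauss's lemma, substituting $z_m=-P_0/P_1$ in $T$ gives a nonzero rational function of the other variables. There is thus a real point $z$ with $P(z)=0$ and $T(z)\ne0$.

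Let $y=-\mathrm{sign}\,T(z)$ and $\xi=-1\{Y=y\}z^G$. Under any $q*q$, we have $Ez^G=\{\sum_aq(a)z^a\}^2\ge0$. Hence $E\xi\le0$ on $\mathcal M_0$. Under $Q_\delta$, we have $E\xi=\delta|T(z)|/2$. Lemma 9 gives $n^*(Q_\delta)=O(\delta^{-2})$. ∎

### Appendix E: Proofs of Theorem 6 and Corollary 7

Let $x_m=(A_m-\gamma_m)/\sqrt{v_m}$, and define $x'_m$ from $A'$ in the same way. Both $x_m+x'_m$ and $x_mx'_m$ are functions of $G_m$, and $x_m^2\le1/v_m$.

**Upper bound.** Put $\tau_m=r_m/\sqrt2$ and
$$\xi=-\sum_m\tau_m^2(x_m-\tau_mY)(x'_m-\tau_mY),$$
with $\xi=0$ if $Y\notin\{\pm1\}$. On $\mathcal M_0$, the two factors in each term are i.i.d. given $(X,Y)$, so $E\xi\le0$.

Under $Q$, we have $Ex_mx'_m=0$ and $E\{Y(x_m+x'_m)\}=2\tau_m$, so $E\xi=\sum\tau_m^4$. Independence of the loci gives
$$\mathrm{Var}(\xi)\le2\sum\tau_m^4+4\sum\tau_m^6\le6\sum\tau_m^4.$$
Also $|\xi|\le4\sum\tau_m^2/v_m\le1$. Lemma 9 applies.

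With phased data one can use $-\{\sum\tau_m(x_m-\tau_mY)\}\{\sum\tau_m(x'_m-\tau_mY)\}$ instead. Its mean is $(\sum\tau_m^2)^2$, its variance is at most of that order, and it is bounded by one for small effects. This justifies the remark after the theorem.

**Lower bound.** We construct four populations whose linkage disequilibrium nearly cancels the traces of their mixture. Put $N=33/32$, $\theta_m=4\sqrt2\,Nr_m$ and
$$F(A)=\prod_m(1+\mathrm i\,\theta_mx_m).$$
The hypothesis gives $\sum\theta_m^2/v_m\le1$, so $|F|\le2$. Given $G$, the signs of $x_m-x'_m$ at heterozygous loci are independent and symmetric. Therefore
$$E\{F(A)\overline{F(A')}\mid G\}=\prod_m(1+\theta_m^2x_mx'_m)=:\Pi(G).$$
We have $E\Pi=1$, $|\Pi|\le4$ and $\mathrm{Var}(\Pi)=\prod(1+\theta_m^4)-1\le2\sum\theta_m^4$.

Let $u_1,\dots,u_4$ be $\mathrm{Im}F,\ -\mathrm{Im}F,\ \mathrm{Re}F,\ -\mathrm{Re}F$. Relative to the product of the uniform law on $\{1,\dots,4\}$ and $p*p$, define two densities for $(Z,G)$:
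$$d_R(j,g)=\frac1NE\Big[\Big\{1+\frac{u_j(A)}4\Big\}\Big\{1+\frac{u_j(A')}4\Big\}\,\Big|\,G=g\Big],\qquad d_Q(j,g)=d_R(j,g)-\frac{\Pi(g)-1}{32N}.$$
The average of $d_R$ over $j$ is $(1+\Pi/32)/N$, and that of $d_Q$ is $1$. Moreover $Nd_Q\ge1/4-3/32>1/8$. So both are probability densities.

Under $Q$, the genotype has law $p*p$. Under $R$, given $Z=j$, it has law $p_j*p_j$ with $p_j\propto p(1+u_j/4)$. Their divergence satisfies
$$\chi^2(R\,\|\,Q)\le\mathrm{Var}(\Pi)\le C\sum r_m^4 .$$

In both laws, set $Y=1$ if $Z=1$, set $Y=-1$ if $Z=2$, and let $Y$ be an independent fair sign otherwise. Add an independent atomless $X$ and discard $Z$. These steps do not increase the divergence. Under $Q$,
$$E(Y\mid G)=\frac{E\{\mathrm{Im}F(A)\mid G\}}{4N}.$$
Hence $EY=0$ and $\mathrm{Corr}(G_m,Y)=\theta_m/(4\sqrt2N)=r_m$. Lemma 10 completes the proof. ∎

**Corollary 7.** (i) With working model $p$, we have $\Delta=0$. By (3),
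$$W=32e^b\sum_mw_mv_m\,x_mx'_m\,B_m,$$
where $0\le B_m\le e^{8b}$ and $B_m$ depends only on the loci before $m$. The terms are orthogonal, so $\sigma\le32e^{9b}\sigma_0$. Since $1/n\le\sigma_0/\sqrt n$, Theorem 4 applies.

(ii) At one locus,
$$2-|g-g'|=(g-1)(g'-1)+1+1\{g=g'=1\}.$$
Expanding the exponential in (1) and using the Schur product theorem gives $f\succeq e^{-2b}\sum_mw_m(g_m-1)(g'_m-1)$.

The number $c_h=\|E\{Y\psi(X,Y)\}\|^2$ is positive, and it is the same for all simple alternatives with the given law of $X$. For any of them,
$$\mu_U=c_h\|E\{Y\phi(G)\}\|^2\ge2c_he^{-2b}\sum_mw_mv_mr_m^2 .$$
Choose $r_m^2=c_0w_mv_m/(\sigma_0\sqrt n)$. Then $\sum r_m^2/v_m\le c_0b$ and $\sum r_m^4=c_0^2/n$. For small enough $c_0$, Theorem 6 gives an alternative with $n^*(Q)>n$. This alternative has $\mu_U\ge2c_0c_he^{-2b}\sigma_0/\sqrt n$. ∎

### Appendix F: Proof of Theorem 8

**Upper bound.** Let $\varepsilon=\varepsilon(Q)$, and let $p_x$ be the haplotype distribution under $Q$. By the definition of total variation, there is an indicator $F(x,g,y)$ with $E_Q(F-\bar F)=\varepsilon$, where
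$$\bar F(x,y)=\sum_gF(x,g,y)\,(p_x*p_x)(g).$$
Put $\tau=\varepsilon^2/12$ and $\tilde p_x=p_x+\tau2^{-M}$. Let $T(x,g)=1/\tilde p_x(a)$ if $g=2a$ is homozygous at every locus, and $T(x,g)=0$ otherwise.

Fix $x$ and $y$, and let $G\sim q*q$ for an arbitrary $q$. Then
$$\eta:=ET-1+\tau=\sum_a\frac{\{q(a)-\tilde p_x(a)\}^2}{\tilde p_x(a)} .$$
Using $\mathrm{TV}(q*q,p_x*p_x)\le\|q-p_x\|_1$ and the Cauchy–Schwarz inequality,
$$E(F-\bar F)\le\|q-p_x\|_1\le\tau+\sqrt{2\eta}\le\tau+\frac\varepsilon4+\frac{2\eta}\varepsilon .$$
Consequently
$$\xi=F-\bar F-\tau-\frac\varepsilon4-\frac2\varepsilon(T-1+\tau)$$
has nonpositive mean throughout $\mathcal M_0$.

Under $Q$, we have $ET\le1$ and $ET^2\le2^M$. Also $T\le2^M/\tau$ everywhere. Therefore
$$E_Q\xi\ge\varepsilon/2,\qquad\mathrm{Var}_Q(\xi)\le C2^M/\varepsilon^2,\qquad|\xi|\le C2^M/\varepsilon^3 .$$
Lemma 9 gives the upper bound.

**Lower bound.** Use the family (6). Put $\delta=2\varepsilon\le1/8$, $t_y=(1/4+y\delta)^{1/2}$ and $\zeta=1-t_1-t_{-1}$. Since
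$$1\ge(t_1+t_{-1})^2=\tfrac12+\tfrac12\sqrt{1-16\delta^2}\ge1-8\delta^2,$$
we have $0\le\zeta\le8\delta^2\le1/8$.

Let $Y$ be a fair sign, and let $X$ be atomless and independent of $(G,Y)$. Define the densities of $G$ given $Y=y$, relative to $\nu_0$, by
$$d_R(y,g)=1+2t_y\omega_1(g)+t_y^2\omega_2(g),\qquad d_Q(y,g)=d_R(y,g)+\zeta\,\omega_1(g).$$
Under $\nu_0$, the function $\omega_1$ has mean zero and second moment $2^{-M}$, and $\omega_1\omega_2=\omega_1$. We have $d_R\ge(1-\sqrt{3/8})^2>0.15$, so $d_Q\ge1/40$ is a probability density.

The average of $d_Q$ over $y$ is $1+\omega_1+\omega_2/4$, which is the density of $p_{1/2}*p_{1/2}$. Thus $Q$ is a simple alternative. It satisfies $\mathrm{Cov}_Q(Y,\omega_2(G))=\delta$, so $\varepsilon(Q)\ge\delta/2=\varepsilon$.

Finally, $R$ satisfies the conditions of Lemma 10 with $Z=Y$, and
$$\chi^2(R\,\|\,Q)\le40\,\zeta^2\,2^{-M}\le C\varepsilon^42^{-M}.$$
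Lemma 10 gives the lower bound. ∎
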